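# What Does a Missing Sample Cost? Minimax Rates for the Shared Subspace in Robust Multi-Task Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

When $T$ linear regression tasks with Gaussian features in $\mathbb R^d$ share an $r$-dimensional subspace exactly, one sample per task suffices to learn it at rate $T^{-1/2}$. We ask what remains of this when every task may also fine-tune $k\ll d$ coordinates. We consider i.i.d. tasks with $n$ samples each, standard Gaussian features, an incoherent subspace, bounded and diverse shared coefficients, and evenly spread supports. The deviations have root mean square norm at most $\tau\ge\max\{1,\nu\}$, where $\nu$ is the noise level.

For $d^5\le T\le e^{ck}$ and $n\le k/2$, we show that the minimax error on the subspace is
$$\min\Big\{1,\ \frac{k\,\tau}{\sqrt{d\,\big(k+(n+\log T)\log T\big)}}\Big\},$$
up to factors polynomial in the rank and in the incoherence and boundedness constants. In this range, additional tasks bring nothing until $(n+\log T)\log T$ reaches $k$, and only a logarithmic gain afterwards. The same formula holds with $\nu$ in place of $\tau$ when $n$ is large compared with $k\log(d/k)$, $n\le T$ and $\nu\ge 1/T$. Both rates are attained in polynomial time for fixed rank.

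We then remove the noise and fix all parameters except $T$. The rate is exactly $T^{-1/(r+k-n)}$ for $k\ge1$ and $n\le r+k-3$. If a small fraction of the tasks are outliers, it is $T^{-1/(r+k+1-n)}$ for all $n\le r+k$.

## 1. Introduction

The appeal of *Multi-Task Learning* is that tasks can stand in for samples. If many regression vectors lie in one low-dimensional subspace, that subspace can be learned even though no single task has enough data to be solved. Exact sharing is a strong requirement, and *Robust Multi-Task Learning* relaxes it in two ways: each task may modify a few coordinates, and a few tasks may be unrelated to the others.

[Rossi (2023)] bounds the error of a convex estimator for both relaxations, assuming restricted strong convexity, and leaves the extension to *Meta-Learning* open. In Meta-Learning, the object passed on to future tasks is the subspace. We therefore ask how well any method can learn it in the robust model, and whether many tasks still make up for few samples. We find that they do so at a very poor exchange rate, which we compute.

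### 1.1 Notations

We write $\|x\|$ for the Euclidean norm, $P_W$ for the projector onto a subspace $W$, and $P_W^\perp=I-P_W$. A matrix with orthonormal columns is identified with its span, and $\sin\theta(U,U')=\|P_U-P_{U'}\|_{\rm op}$. For $S\subseteq[d]$, $\mathbb R^S$ is the coordinate subspace and $I_S$ is its standard basis. The Dirac mass at $x$ is $\delta_x$, and $\|\cdot\|_1$ also denotes the total variation norm of a signed measure.

Throughout,
$$L=\log T,\qquad N=(n+L)L,\qquad p=2k/d .$$
The constants $c,C>0$ are absolute. The constants $C_K$ and $1/c_K$ are bounded by a fixed polynomial in the parameter $K$ introduced below. All of them may change from line to line, and those appearing in hypotheses are chosen last.

### 1.2 Model

For $t\in[T]$ we observe $X^{(t)}\in\mathbb R^{n\times d}$, with i.i.d. $\mathcal N(0,1)$ entries, and
$$y^{(t)}=X^{(t)}\beta^{(t)}+\epsilon^{(t)},\qquad \epsilon^{(t)}\sim\mathcal N(0,\nu^2I_n),\qquad \beta^{(t)}\sim P .$$
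All the $X^{(t)},\beta^{(t)},\epsilon^{(t)}$ are independent. We write $P\in\mathcal P(U)$ if $P$ is the law of $\beta=Uv+\gamma$, where:

- **(A1)** $U\in\mathbb R^{d\times r}$ has orthonormal columns, and its rows have norm at most $K/\sqrt d$.
- **(A2)** $\|v\|\le K$ almost surely and $\mathbb E\,vv^\top\succeq I_r$.
- **(A3)** $\gamma$ has at most $k$ non-zero entries, $\mathbb P(\gamma_j\ne0)\le p$ for every $j$, and $\mathbb E\|\gamma\|^2\le\tau^2$.

The vectors $v$ and $\gamma$ may be dependent. The matrix of task parameters is thus a rank-$r$ matrix plus an entrywise sparse one. We always assume
$$K\ge4\sqrt r,\qquad \tau\ge\max\{1,\nu\},\qquad d\ge C_K(k+1).\tag{1.1}$$

Two consequences will be used repeatedly. First, $\|U^\top h\|\le K\|h\|_1/\sqrt d$ for every $h$. Hence, whenever $|S|\le2k$,
$$\sigma_{\min}([U,I_S])\ge\tfrac12,\qquad \|P_U^\perp h\|\ge\tfrac12\|h\|\quad\text{for } h\in\mathbb R^S.\tag{1.2}$$
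Second, Markov's inequality gives
$$\mathbb P\big(\|\beta\|^2+\nu^2>M_0^2\big)\le\frac1{2K^2},\qquad M_0:=4K^2\tau.\tag{1.3}$$

### 1.3 Related work

The case $k=0$ is well understood. The method of moments of [Tripuraneni et al. (2021)] converges at rate $T^{-1/2}$ for any $n\ge1$, and [Boursier et al. (2022)] analyze the trace norm estimator for any $n$. Sharp or nearly sharp rates for an exactly shared subspace appear in [Niu et al. (2024)] and [Cai et al. (2026)].

For $k\ge1$, the bounds of [Agarwal et al. (2012)] and [Rossi (2023)] contain a "radius of non-identifiability". It amounts to a relative error of order $\sqrt{k/d}$ that does not vanish with $T$.

The closest result is that of [Pal et al. (2022)], who treat fixed parameter matrices. With $n=\tilde\Omega(k)$ and a warm start, their alternating method has a subspace error bound containing a term of order $\nu\sqrt{k/n}$. We know of no minimax rate for the subspace in this model, and of no consistency result for $n<k$.

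Outlier tasks are studied by [Duan and Wang (2023)] and [Tian et al. (2023)] with $n$ at least of order $d$. [Tian et al. (2026)] treat adversarially corrupted data.

Several of our tools are borrowed.

- Logarithmic rates, Fourier estimators, and lower bounds obtained by matching low frequencies come from location estimation under mean-shift contamination [Cai and Jin (2010)], [Kotekal and Gao (2024)], [Diakonikolas et al. (2026)]. In our setting the subspace and the coefficients $v$ are both latent, and most of the effective noise can be created by the tasks themselves.
- Radon inversion is standard for random coefficient regression [Hoderlein et al. (2010)].
- The passage from tests to estimators follows [Le Cam (1973)] and [Birgé (1983)].

### 1.4 Contribution

Theorem 2.3 gives the minimax error for $d^5\le T\le e^{ck}$, up to factors polynomial in $K$. It covers the scarce regime $n\le k/2$, and the regime $C_Kk\log(d/k)\le n\le T$ with $\nu\ge1/T$.

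In the scarce regime, the error stays at $\min\{1,\tau\sqrt{k/d}\}$ until $N$ reaches $k$. For $\tau$ of order one, the radius of non-identifiability is therefore a real statistical barrier, although our model is identifiable. In the other regime, the rate is below $\nu\sqrt{k/n}$ by a factor of at least $\sqrt{d\log T/k}$, and no warm start is needed.

Theorem 3.1 gives the exponent of $T$ without noise and for fixed dimensions. It shows that each missing sample per task multiplies the number of tasks needed for accuracy $\varepsilon$ by $1/\varepsilon$, within the ranges of $n$ stated there. For example, with $n=1$ and $r\ge3$, a single fine-tuned coordinate per task slows the rate from $T^{-1/2}$ to $T^{-1/r}$.

## 2. Bound on the estimation error in high dimension

### 2.1 Definition of the problem

An estimator $\hat U$ may be randomized and may use $r,k,K,\tau,\nu$. The *minimax error* $\mathcal E$ is the infimum of the numbers $\varepsilon$ for which some estimator satisfies
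$$\mathbb P\big(\sin\theta(\hat U,U)\le\varepsilon\big)\ge\tfrac23\qquad\text{for all }U\text{ and all }P\in\mathcal P(U).$$

All our lower bounds use Le Cam's two-point argument. Suppose that the laws of one task's data under $P\in\mathcal P(U)$ and $P'\in\mathcal P(U')$ are within total variation distance $1/(4T)$. Then $\mathcal E\ge\frac12\sin\theta(U,U')$.

### 2.2 Anchor coordinates

A sparse vector rarely meets the support of $\gamma$. It is therefore convenient to describe a subspace by sparse equations.

**Proposition 2.1.** *For $J\subset[d]$ with $|J|=r$, consider vectors of the form*
$$\xi_j=e_j-\sum_{l\in J}b_{jl}e_l,\qquad j\notin J,\quad |b_{jl}|\le1.\tag{2.1}$$

1. *For every $U$ there are $J$ and such vectors with $U^\top\xi_j=0$ for all $j\notin J$. The rows of $U$ indexed by this $J$ satisfy $\|U_J^{-1}\|_{\rm op}\le\sqrt{dr}$.*
2. *The orthogonal complement $V$ of any family (2.1) has dimension $r$. For every $r$-dimensional $U'$, it satisfies $\sin\theta(V,U')\le\sqrt d\,\max_j\|U'^\top\xi_j\|$.*

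*Proof.* Choose $J$ maximizing $|\det U_J|$. By Cramer's rule, the entries of $UU_J^{-1}$ lie in $[-1,1]$, which gives the first point.

For the second, the matrix $\Xi$ with columns $\xi_j$ contains an identity block, so $\sigma_{\min}(\Xi)\ge1$. Hence $\|P_V^\perp U'\|_{\rm op}\le\|\Xi^\top U'\|_{\rm op}$. □

### 2.3 Hiding a shift

Fix a real even Schwartz function $\psi$ whose Fourier transform is compactly supported and equal to $1$ on $[-1,1]$. Put $\psi_R(x)=R\psi(Rx)$ and $\Lambda_R=\delta_0-\psi_R$. Convolution with $\Lambda_R$ removes all frequencies below $R$.

**Proposition 2.2.** *If $R|h|\le1$, there are non-negative measures $\Delta_h^+,\Delta_h^-$ of equal mass $\mu_h\le CR|h|$ such that*
$$(\delta_0+\Delta_h^-)-(\delta_h+\Delta_h^+)=(\delta_0-\delta_h)*\Lambda_R,\qquad \int\big(x^2+(x-h)^2\big)\,d\Delta_h^\pm\le \frac{C|h|}{R}.$$
*Moreover, $\|\mathcal N(0,s^2)*\Lambda_R\|_1\le Ce^{-R^2s^2/4}$ whenever $Rs\ge1$.*

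*Proof.* Take the positive and negative parts of $\psi_R-\psi_R(\cdot-h)$. This function has integral zero and is bounded in absolute value by $R^2\big|\int_0^h|\psi'(R(x-t))|\,dt\big|$. The first claims follow.

For the last claim, rescale to $R=1$. The Fourier transform $\hat f(\omega)=e^{-s^2\omega^2/2}(1-\hat\psi(\omega))$ vanishes on $[-1,1]$, and $\|f\|_1\le C(\|\hat f\|_2+\|\hat f'\|_2)$. □

Both lower bounds use the same pair of subspaces. Let $\Omega$ be the last $\lceil d/2\rceil$ coordinates. Let the columns of $U_0$ be constant on $r$ disjoint blocks of $\lfloor d/(2r)\rfloor$ coordinates in $\Omega$. For $\Omega'$ disjoint from $\Omega$ and $0<h\le1/\sqrt d$, let $U_h$ be the span of $U_0+h\mathbf 1_{\Omega'}e_1^\top$.

Both subspaces satisfy (A1), and
$$\sin\theta(U_0,U_h)\ge h\sqrt{|\Omega'|/2}.\tag{2.2}$$
In the normalized basis of $U_h$, the coefficient vector of $U_0v+hv_1\mathbf 1_{\Omega'}$ is $v$ with its first entry multiplied by a fixed factor in $[1,\sqrt2]$.

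### 2.4 Main result

**Theorem 2.3.** *Assume (1.1), $k\ge1$ and $d^5\le T\le e^{ck}$. Suppose that one of the following holds:*

- *(i) $n\le k/2$, in which case set $\sigma=\tau$;*
- *(ii) $C_Kk\log(d/k)\le n\le T$ and $\nu\ge1/T$, in which case set $\sigma=\nu$.*

*Then*
$$c\,\min\Big\{1,\frac{k\sigma}{\sqrt{d(k+N)}}\Big\}\ \le\ \mathcal E\ \le\ C_K\min\Big\{1,\frac{k\sigma}{\sqrt{d(k+N)}}\Big\}.$$
*The upper bound does not need $T\le e^{ck}$, and it is attained in polynomial time for fixed $r$.*

**Remark.** With fewer samples than fine-tuned coordinates, the deviations act as noise of level $\tau$, even if $\nu=0$. For $n=1$, the plateau lasts until $\log T$ is of order $\sqrt k$. On the plateau, a weighted method of moments is already optimal.

The proof gives the upper bound with $\sigma=\tau$ for all $n\le T$, and the lower bound with $\sigma=\nu$ for all $n$. When $\nu$ and $\tau$ are comparable, the formula therefore holds for every $n\le T$.

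*Proof.* The upper bound rests on three lemmas, proved in Appendix A.1. They assume (1.1), $k\ge1$ and $T\ge d^5$.

**Lemma 2.4.** *Let $M>0$ and $R=\sqrt N/(2000M)$. There is a function $w:[0,\infty)\to[0,1]$, with $w\ge\frac12$ on $[0,M]$, that has the following property. For each $\|\xi\|\le R$, there is a statistic $Z_\xi$ of a single task such that, for every fixed parameter $\beta$ and with $m^2=\|\beta\|^2+\nu^2$,*
$$\big|\mathbb EZ_\xi-w(m)e^{i\xi^\top\beta}\big|\le1/T,\qquad \big(\mathbb E|Z_\xi|^2\big)^{1/2}\le9T^{1/40}.$$

**Lemma 2.5.** *Let $\beta\sim P\in\mathcal P(U)$. Let $w\in[0,1]$ be a random variable, possibly dependent on $\beta$, with $\mathbb P(w<\frac12)\le1/(2K^2)$. Put $\Phi(\xi)=\mathbb E[w\cos(\xi^\top\beta)]$.*

*For $0<R\le T^2$, there is a fixed list of $T^{O(r)}$ vectors of norm at most $R$ with the following property. From the values of $\Phi$ on the list, each known to within $d^{-2}$, one can compute in time $T^{O(r)}$ a subspace $\hat U$ with $\sin\theta(\hat U,U)\le C_Kp\sqrt d/R$.*

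**Lemma 2.6.** *For every $n\ge1$, a spectral estimator satisfies $\sin\theta(\hat U,U)\le C_K\tau\sqrt p$ with probability at least $0.9$.*

**Upper bound in case (i).** Apply Lemma 2.4 with $M=M_0$. By (1.3), the weight $w=w(m)$ satisfies the hypothesis of Lemma 2.5.

Given at least $T/(2L)$ tasks, split them into groups of size $\lfloor T^{0.9}\rfloor$. Take the median of the group averages of $\operatorname{Re}Z_\xi$. By the inequalities of Chebyshev and Hoeffding, the result is within
$$20\,T^{-0.425}+1/T\le d^{-2}$$
of $\Phi(\xi)$, except with probability $\exp(-cT^{0.1}/L)$.

Since $T\ge d^5$ and $d\ge C_K$, this allows a union bound over the list, and also over the $\lceil L\rceil+1$ rounds used below. Lemma 2.5 gives the error $C_Kk\tau/\sqrt{dN}$. We use this estimator if $N\ge k$, and that of Lemma 2.6 otherwise.

**Upper bound in case (ii).** We reduce $M$ by first subtracting a rough estimate of each task. The procedure runs in rounds, each using a fresh batch of at least $T/(2L)$ tasks. A round starts from a subspace $V$ and a number $\varepsilon$. In the first round, $V=\{0\}$ and $\varepsilon=1$. In later rounds, $\sin\theta(V,U)\le\varepsilon\le\frac14$.

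On the first $n_1=\lfloor n/2\rfloor$ samples $(X_1,y_1)$ of a task, solve
$$\min_{u\in V,\ g\in\mathbb R^d}\|g\|_1\quad\text{s.t.}\quad\|y_1-X_1(u+g)\|\le2\sqrt{n_1}\,(\nu+K\varepsilon).$$
Set $\hat\beta=\hat u+\hat g$, or $\hat\beta=0$ if the problem is infeasible.

Since $\|Uv-P_VUv\|\le K\varepsilon$, the pair $(P_VUv,\gamma)$ is feasible with probability at least $1-e^{-n_1/2}$. In that case, $h=\hat g-\gamma$ satisfies $\|h\|_1\le2\sqrt k\|h\|$. Therefore
$$\|P_Vh\|\le\big(2K\sqrt{k/d}+\tfrac14\big)\|h\|\le\tfrac12\|h\| .$$
The error $z=\hat\beta-P_VUv-\gamma$ lies in $V+h$, so $\|h\|\le2\|z\|$.

It follows that, if $z\ne0$, the direction $z/\|z\|$ belongs to
$$\{u+h:\ u\in V,\ \|u\|\le3,\ \|h\|\le2,\ \|h\|_1\le4\sqrt k\}.$$
This set has Gaussian width $\mathsf w\le3\sqrt r+C\sqrt{k\log(d/k)}$. Gordon's theorem [Gordon (1988)] states that, with probability at least $1-e^{-t^2/2}$, all unit vectors $x$ in a set of width $\mathsf w$ satisfy $\|X_1x\|\ge\sqrt{n_1-1}-\mathsf w-t$. Thus $\|X_1z\|\ge\frac12\sqrt{n_1}\|z\|$ with probability at least $1-e^{-cn}$.

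On these two events, $\|z\|\le8(\nu+K\varepsilon)$. Consequently,
$$m:=\big(\|\beta-\hat\beta\|^2+\nu^2\big)^{1/2}\le M:=9K(\nu+\varepsilon)$$
except with probability $1/(2K^2)$.

On the remaining samples, $(X_2,\,y_2-X_2\hat\beta)$ is a task with parameter $\beta-\hat\beta$. Apply Lemma 2.4 to it and multiply $Z_\xi$ by $e^{i\xi^\top\hat\beta}$. The conditional mean of the product is within $1/T$ of $w(m)e^{i\xi^\top\beta}$. Also $R\le T^2$, because $n\le T$ and $\nu\ge1/T$.

As in case (i), the round outputs a subspace with error at most
$$\varepsilon'=\kappa(\nu+\varepsilon),\qquad \kappa=\frac{C_Kk}{\sqrt{dN}}\le C_K\sqrt{k/d}\le\tfrac18 .$$
If $\kappa\nu>\frac18$, there is nothing to prove. Otherwise $\varepsilon'\le\frac14$, so the rounds can be chained. After $\lceil L\rceil+1$ rounds the error is at most $2\kappa\nu+\kappa/T\le3\kappa\nu$. Since $N\ge k$, this is the claimed bound.

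**Lower bound.** Let $\Omega'=[d]\setminus\Omega$, and set
$$R=\frac{200\sqrt{k+N}}{\sigma},\qquad h=\min\Big\{\frac{c_1p}{R},\frac1{\sqrt d}\Big\},$$
where $c_1$ is a small absolute constant.

Let $v$ be uniform on $\{\pm1\}^r$. Let $S$ be a uniformly random subset of $\Omega$ of size $\lfloor3k/4\rfloor$. Let $g$ have independent $\mathcal N(0,\tau^2/2k)$ entries on $S$ and vanish elsewhere. Put $\beta=U_0v+g+\zeta$, where $\zeta\in\mathbb R^{\Omega'}$ has i.i.d. entries given $v$, with law
$$\frac{\delta_0+\Delta^-_{hv_1}}{1+\mu_{hv_1}}\ \text{ under }P,\qquad \frac{\delta_{hv_1}+\Delta^+_{hv_1}}{1+\mu_{hv_1}}\ \text{ under }P'.$$

The deviation from $U_0$ under $P$ is $g+\zeta$. The deviation from $U_h$ under $P'$ is $g+\zeta-hv_1\mathbf 1_{\Omega'}$. In both cases, each coordinate of $\Omega'$ is non-zero with probability at most $p/40$. The expected squared norm of the deviation is at most
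$$\tfrac38\tau^2+Cc_1k/R^2\le\tau^2 .$$

By Chernoff's bound, more than $k/4$ coordinates of $\Omega'$ are non-zero with probability at most $e^{-k/4}$. On that event, we reset the deviation to zero on $\Omega'$. The modified laws belong to $\mathcal P(U_0)$ and $\mathcal P(U_h)$, and each has moved by at most $e^{-k/4}$ in total variation. It remains to compare the unmodified laws.

Condition on $v$, $S$ and $X$, and write $x_j$ for the columns of $X$. Then
$$y=XU_0v+\sum_{j\in\Omega'}\zeta_jx_j+\mathcal N(0,\Sigma),\qquad \Sigma=\frac{\tau^2}{2k}X_SX_S^\top+\nu^2I .$$

With probability at least $1-T^{-3}$, all columns satisfy $\|x_j\|^2\le2n+12L$. We also have $\Sigma\succeq\sigma^2I/200$. This is immediate in case (ii). In case (i) it holds with probability at least $1-e^{-c'k}$, because
$$\mathbb P\big(\sigma_{\min}(X_S)<\sqrt{|S|}-\sqrt n-t\big)\le e^{-t^2/2}.$$

On these events, $\Sigma\succeq s^2x_jx_j^\top$ for all $j$, where $s^2=\sigma^2/(2400(n+L))$. Note that $R^2s^2\ge16L$. The Gaussian term therefore contains an independent $\mathcal N(0,s^2)$ multiple of any given $x_j$.

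Change the law of the $\zeta_j$ one coordinate at a time. By Proposition 2.2, each change moves the law of $y$ by at most
$$2\|\mathcal N(0,s^2)*\Lambda_R\|_1\le CT^{-4}.$$
The total variation distance for one task is thus at most
$$CdT^{-4}+T^{-3}+e^{-c'k}+2e^{-k/4}\le\frac1{4T},$$
where we used $T\le e^{ck}$. Inequality (2.2) now gives the result. □

## 3. Exact exponents without noise

We now set $\nu=0$, fix all other parameters, and let $T\to\infty$. In this section and in Appendix A.2, the symbols $\lesssim$, $\asymp$ and $O(1)$ hide constants depending on the fixed parameters.

### 3.1 Outlier tasks

To cover column-wise sparsity as well, let $\mathcal P_\varrho(U)$ be the set of mixtures $(1-\varrho)P+\varrho P_{\rm out}$. Here $P\in\mathcal P(U)$, and $P_{\rm out}$ is an arbitrary law on $\mathbb R^d$. Outlier tasks still follow the linear model. We define $\mathcal E$ over this class.

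### 3.2 Main result

**Theorem 3.1.** *Assume (1.1) and $\nu=0$.*

*(a) Let $\varrho=0$, $k\ge1$ and $D=r+k-n$.*

- *If $D\ge3$, then $\mathcal E\asymp T^{-1/D}$.*
- *If $D=2$, then $T^{-1/2}\lesssim\mathcal E\lesssim T^{-1/2}\log T$.*
- *If $D\le1$, then $\mathcal E\lesssim T^{-1/2}$.*

*(b) Let $0<\varrho\le c_K$, $k\ge0$ and $D=r+k+1-n\ge1$. Then $\mathcal E\asymp T^{-1/D}$.*

**Remark.** A hard instance in (a) spends one coordinate hiding the shift. The other $r+k-1$ degrees of freedom generate noise. That noise nearly vanishes only when the design is nearly singular on them, which happens at accuracy $\varepsilon$ with probability about $\varepsilon^{D}$. In (b), the outliers do the hiding, and all $r+k$ degrees of freedom generate noise.

*Proof.* Put $q=r+k-1$ in case (a) and $q=r+k$ in case (b), so that $D=q-n+1$. If $D<1$ in case (a), we discard samples to reach $D=1$.

For $0<\lambda\le1$, a *bump of scale $\lambda$* is a function of the form
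$$f(\beta)=(b_1^\top Q^{1/2}\beta)(b_2^\top Q^{1/2}\beta)\,e^{-\beta^\top Q\beta}.$$
Here $\|b_1\|,\|b_2\|\lesssim1$, and $Q\asymp I+\lambda^{-2}P_W^\perp$ in the Loewner order for some non-zero subspace $W$. We call $\dim W$ the *dimension* of the bump. The next two lemmas are proved in Appendix A.2.

**Lemma 3.2.** *Let $f$ be a bump of scale $\lambda$ and dimension at most $q$. There is a statistic $g(X,y)$ with $\mathbb E[g\mid\beta]=f(\beta)$ and $\mathbb E[g^2\mid\beta]\lesssim\lambda^{-D}$ for every $\beta$.*

**Lemma 3.3.** *There is $c_0\in(0,1)$, depending only on the fixed parameters, with the following property. Let $U,U'$ satisfy (A1), with $\varepsilon=\sin\theta(U,U')>0$. Then there is a function $G$ such that*
$$\mathbb E_{P'}G-\mathbb E_PG\gtrsim\varepsilon$$
*for all $P\in\mathcal P_\varrho(V)$ and $P'\in\mathcal P_\varrho(V')$ with $\sin\theta(V,U)\le c_0\varepsilon$ and $\sin\theta(V',U')\le c_0\varepsilon$.*

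*Moreover, $G=\sum_\lambda\lambda f_\lambda$, where each $f_\lambda$ is a sum of $O(1)$ bumps of scale $\lambda$ and dimension at most $q$. In case (a), the scales are distinct powers of $2$ in $[\varepsilon/2,1]$. In case (b), there is a single scale $\lambda\asymp\varepsilon$.*

**Upper bound.** By the two lemmas, $G$ has an unbiased estimator with $L^2$ norm $\lesssim\sum_\lambda\lambda^{1-D/2}$. Average it over the tasks and compare it with a threshold in the middle of the gap. This gives a test between the $c_0\varepsilon$-neighborhoods of $U$ and $U'$. By Chebyshev's inequality, its error probability is $\lesssim\phi(\varepsilon)/T$, where
$$\phi(\varepsilon)=\begin{cases}\varepsilon^{-D}&\text{in case (b), and in case (a) with }D\ge3,\\ \varepsilon^{-2}\log^2(2/\varepsilon)&\text{in case (a) with }D=2,\\ \varepsilon^{-2}&\text{in case (a) with }D=1.\end{cases}$$

For $\rho=1,\frac12,\frac14,\dots$, fix a maximal $(c_0\rho/4)$-separated set $\mathcal N_\rho$ of subspaces satisfying (A1). By a volume argument, any ball of radius $3\rho$ contains $O(1)$ of its points.

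Suppose that the current estimate is within $\rho$ of the true subspace $U^*$, which is automatic for $\rho=1$. The candidates are the points of $\mathcal N_\rho$ within $2\rho$ of the estimate. Test every pair of candidates at distance at least $\rho/4$. The new estimate is any candidate that loses no test.

The point $U^\circ\in\mathcal N_\rho$ nearest to $U^*$ is a candidate. Its opponents lie in a deterministic set of size $O(1)$. It therefore wins all its tests, except with probability $\lesssim\phi(\rho)/T$. The new estimate is then within $\rho/4$ of $U^\circ$, hence within $\rho/2$ of $U^*$.

The failure probabilities grow geometrically as $\rho$ decreases. We can thus continue until $\phi(\rho)$ reaches a small constant times $T$. This gives all the upper bounds.

**Lower bound.** Take $\Omega'=\{1\}$, $R$ large, and $h=c_2/R$ for a small fixed $c_2$. Let $S$ be a uniformly random subset of $\Omega$ of size $q-r$. Fix a smooth, compactly supported density $f$ for $z=(v,g)\in\mathbb R^q$, such that $\|v\|\le2\sqrt r$, $\mathbb Evv^\top\succeq2I$ and $\|g\|\le\frac12$.

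Put $\beta=[U_0,I_S]z+\zeta e_1$, where $(z,\zeta)$ has law proportional to
$$f(z)\,dz\,(\delta_0+\Delta^-_{hv_1})(d\zeta)\ \text{ under }P,\qquad f(z)\,dz\,(\delta_{hv_1}+\Delta^+_{hv_1})(d\zeta)\ \text{ under }P'.$$
The two normalizing constants are equal and are $1+O(c_2)$. The $\Delta^\pm$ parts have probability $O(c_2)$.

In case (a), these parts use the $k$-th non-zero coordinate. In case (b), we count them as outliers. For small $c_2$ and large $R$, we obtain $P\in\mathcal P_\varrho(U_0)$ and $P'\in\mathcal P_\varrho(U_h)$.

Condition on $X$ and $S$. Put $A=X[U_0,I_S]$ and $A'=A+hx_1e_1^\top$. Let $\Lambda_R^u$ denote the image of $\Lambda_R$ under $t\mapsto tu$, and let $A_\#$ denote the image under $A$. By Proposition 2.2, the two laws of $y$ differ by at most
$$\|(A_\#f)*\Lambda_R^{x_1}\|_1+\|(A'_\#f)*\Lambda_R^{x_1}\|_1 .$$

If $Au=x_1$, the first term is at most $\|f*\Lambda_R^u\|_1$. All moments of $\Lambda_R$ vanish, so Taylor's formula gives
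$$\|f*\Lambda_R^u\|_1\lesssim\min\{1,(\|u\|/R)^{D+1}\}.$$
The second term obeys the same bound. Indeed, if $\|u\|\le R$, then $u'=u/(1+hu_1)$ solves $A'u'=x_1$ and has norm at most $2\|u\|$.

By (1.2), $A=YH$, where $Y$ is an $n\times q$ standard Gaussian matrix independent of $x_1$ and $\sigma_{\min}(H)\ge\frac12$. We can therefore choose $u$ with
$$\|u\|^2\le4x_1^\top(YY^\top)^{-1}x_1 .$$
The right-hand side is distributed as $4\|x_1\|^2/\chi^2_{D}$, with independent numerator and denominator. Hence $\mathbb P(\|u\|>t)\lesssim t^{-D}$.

The total variation distance for one task is thus $\lesssim R^{-D}$. Take $R$ to be a large multiple of $T^{1/D}$. Then (2.2) gives $\mathcal E\gtrsim T^{-1/D}$. □

## 4. Discussion

In the exactly low-rank Gaussian model, one sample per task is enough for the parametric rate. We have shown that sparse fine-tuning destroys this property. The lower bounds apply to every estimator, including the convex and alternating methods cited above.

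Several questions remain open.

- Theorem 2.3 does not give the rate for $k/2<n<C_Kk\log(d/k)$ when $\nu\ll\tau$, nor for $T<d^5$. Its dependence on $K$ has not been optimized, and its running time is exponential in $r$.
- In Theorem 3.1, the constants may be exponential in $k$, and the estimator is not efficient. In case (a), a logarithmic gap remains at $D=2$, and only an upper bound is claimed for $D\le1$.
- Our estimators use the exact Gaussian law of the features.

## A. Appendix

### A.1 Proofs of the lemmas of Section 2

**Proof of Lemma 2.4.** Let $\ell=\lceil L/100\rceil$, and define
$$\pi(z)=\mathbb P\big(\mathrm{Bin}(2\ell,z)\ge\ell\big)=\sum_{j=\ell}^{2\ell}c_jz^j .$$
Expanding the binomial probabilities gives $\sum_j|c_j|\le9^\ell\le9T^{0.022}$. Also $\pi(z)\ge\frac12$ for $z\ge\frac12$. Set $w(m)=\pi(e^{-m^2/2M^2})$.

For each $\lambda=j/M^2$ with $\ell\le j\le2\ell$, we construct a statistic $V_j$ with
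$$\big|\mathbb EV_j-e^{i\xi^\top\beta-\lambda m^2/2}\big|\le3T^{-4},\qquad \mathbb E|V_j|^2\le T^{1/300}.$$
Then $Z_\xi=\sum_jc_jV_j$ proves the lemma. Note that $t_0:=\|\xi\|/\sqrt\lambda$ satisfies $t_0^2\le(n+L)/40000$.

*Case $n<128L$.* Use a single sample $(x,y)$, and put
$$V_j=\exp\big(i\sqrt\lambda\,y+\xi^\top x/\sqrt\lambda-t_0^2/2\big).$$
The Gaussian moment generating function gives $\mathbb EV_j=e^{i\xi^\top\beta-\lambda m^2/2}$ and $\mathbb E|V_j|^2=e^{t_0^2}\le T^{1/300}$.

*Case $n\ge128L$.* Write $\xi=\|\xi\|u$ with $\|u\|=1$. Then $y=(u^\top\beta)Xu+e$, where $e$ is independent of $Xu$ and has law $\mathcal N\big(0,(m^2-(u^\top\beta)^2)I\big)$.

Draw $t\sim\mathcal N(t_0,1)$ independently. If $|t|\le\|Xu\|$, choose a unit vector $a\in\mathbb R^n$, depending only on $(Xu,t)$, with $a^\top Xu=t$. Put $V_j=e^{i\sqrt\lambda\,a^\top y}$ in that case, and $V_j=0$ otherwise. On the event $|t|\le\|Xu\|$,
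$$\mathbb E[V_j\mid Xu,t]=\exp\Big(i\sqrt\lambda\,t\,u^\top\beta-\tfrac\lambda2\big(m^2-(u^\top\beta)^2\big)\Big).$$

The right-hand side has modulus at most one, and its mean over $t$ is $e^{i\xi^\top\beta-\lambda m^2/2}$. Since $t_0\le\sqrt n/4$, the event fails with probability at most
$$2e^{-n/32}+\mathbb P(\chi_n^2<n/4)\le3T^{-4}.\qquad\square$$

**Proof of Lemma 2.5.** Put
$$\|x\|_\diamond=\frac{\|x\|_1}{\sqrt d},\qquad \eta=\frac1{32K^4},\qquad \rho_0=\frac{p\sqrt d}{\eta},\qquad s_\rho(x)=\frac{\sin(\rho x)}{\rho}.$$
We apply $s_\rho$ entrywise. It satisfies $|s_\rho|\le1/\rho$ and $|s_\rho(x)-x|\le\rho x^2$.

If $\rho_0>R/K$, the claimed bound is trivial. Otherwise, let $\rho$ range over the numbers $2^i\rho_0\le R/K$ with $i\ge0$. Let $\xi$ range over all vectors of the form (2.1), for all $J$, whose coefficients are multiples of $1/\lceil R/p\rceil$. Define
$$\Psi_\rho(\xi)=\mathbb E\big[w\,s_\rho(\xi^\top\beta)\,s_{\rho_0}(\beta)\big]\in\mathbb R^d .$$

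The $l$-th entry of this vector is
$$\frac{\Phi(\rho\xi-\rho_0e_l)-\Phi(\rho\xi+\rho_0e_l)}{2\rho\rho_0}.$$
These frequencies form our list, and they have norm at most $K\rho\le R$. Since $d^{-2}\le p^2$, the given values yield an estimate $\hat\Psi_\rho(\xi)$ with $\diamond$-error at most $p/\rho$.

*Step 1: $\|\hat\Psi_\rho(\xi)\|_\diamond$ measures $a=U^\top\xi$.* The hypothesis on $w$ and (A2) show that $\Sigma=\mathbb E[w\,vv^\top]$ satisfies $\frac14I\preceq\Sigma\preceq K^2I$. By (A1) and the inequality $\|Ux\|^2\le\|Ux\|_1\|Ux\|_\infty$,
$$\|x\|/K\le\|Ux\|_\diamond\le\|x\| .$$

The vectors $\beta$ and $Uv$ differ in at most $k$ entries. Hence
$$\|s_{\rho_0}(\beta)-Uv\|_\diamond\le\frac{2k}{\rho_0\sqrt d}+\frac{\rho_0K^2}{\sqrt d}\le2\eta .$$
In particular, $\|s_{\rho_0}(\beta)\|_\diamond\le2K$.

Let $B$ be the event that the supports of $\gamma$ and $\xi$ meet. It has probability at most $(r+1)p\le K^2p$, and
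$$|s_\rho(\xi^\top\beta)-a^\top v|\le\rho K^2\|a\|^2+\frac2\rho\mathbf 1_B .$$
Combining these bounds gives
$$\|\hat\Psi_\rho(\xi)-U\Sigma a\|_\diamond\le2\eta K\|a\|+2K^3\rho\|a\|^2+\frac{Ap}\rho,\qquad A:=5K^3 .$$
Therefore, whenever $\rho\|a\|\le\eta$,
$$\frac{\|a\|}{8K}-\frac{Ap}\rho\ \le\ \|\hat\Psi_\rho(\xi)\|_\diamond\ \le\ A\|a\|+\frac{Ap}\rho.\tag{A.1}$$

*Step 2: the estimator.* Accept $\xi$ if $\|\hat\Psi_\rho(\xi)\|_\diamond\le2Ap/\rho$ for every $\rho$. By (A.1), every $\xi$ with $\|a\|\le p/R$ is accepted.

Conversely, suppose that $\xi$ is accepted. At the first frequency, $\rho_0\|a\|\le K^3p/\eta\le\eta$. Whenever $\rho\|a\|\le\eta$, (A.1) gives $\|a\|\le24KAp/\rho$, and so $2\rho\|a\|\le48KAp\le\eta$. By induction, the bound on $\|a\|$ holds at the largest $\rho$. Thus $\|a\|\le C_Kp/R$.

Search for a set $J$ such that every $j\notin J$ has an accepted vector $\xi_j$, and output the orthogonal complement of these vectors. Such a set exists. Indeed, rounding the vectors of Proposition 2.1(1) to the grid gives
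$$\|U^\top\xi_j\|\le\frac{rK}{\sqrt d}\cdot\frac pR\le\frac pR .$$
Proposition 2.1(2) concludes the proof. □

**Proof of Lemma 2.6.** We may assume $\tau\sqrt p\le1$. Let $w=\exp\big(-(\|\beta\|^2+\nu^2)/2M_0^2\big)$. For one sample $(x,y)$, Gaussian integration by parts gives
$$M_0^2\,\mathbb E\big[(I-xx^\top)\cos(y/M_0)\big]=\mathbb E[w\,\beta\beta^\top].$$
The empirical version of the left-hand side has root mean square Frobenius error at most $2M_0^2d/\sqrt T\le M_0^2p$.

By (1.3), $\Sigma=\mathbb E[w\,vv^\top]\succeq\frac14I$. Also, $w\|\gamma\|^2\le2w\|\beta\|^2+2K^2\le2M_0^2$. For a unit vector $a$, the Cauchy–Schwarz inequality then gives
$$\mathbb E\big[w(a^\top\gamma)^2\big]\le2M_0^2\sum_ja_j^2\,\mathbb P(\gamma_j\ne0)\le2M_0^2p .$$
It follows that $\|\mathbb E[w\,\gamma v^\top]\|_{\rm op}\le KM_0\sqrt{2p}$.

With probability at least $0.9$, the empirical matrix is thus within $C_K\tau\sqrt p$ of $U\Sigma U^\top$ in operator norm. The Davis–Kahan theorem, applied to its top $r$ eigenvectors, gives the claim. □

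### A.2 Proofs of the lemmas of Section 3

**Proof of Lemma 3.2.** Let $q'=\dim W$, and keep only $n'=\min\{n,q'\}$ samples. Then $q'-n'+1\le D$. A change of variables gives, for some fixed $c'>0$,
$$|\hat f(\omega)|\lesssim\lambda^{d-q'}\exp\big(-c'\|P_W\omega\|^2-c'\lambda^2\|\omega\|^2\big).$$

The row space $\mathcal L$ of $X$ is a uniformly random $n'$-dimensional subspace. For $\omega\in\mathcal L$, the number $\omega^\top\beta$ can be computed from $(X,y)$. By polar coordinates, there is a constant $c_{d,n'}$ such that, for all integrable $F$,
$$\int_{\mathbb R^d}F=c_{d,n'}\,\mathbb E\int_{\mathcal L}F(\omega)\|\omega\|^{d-n'}d\omega .$$
Fourier inversion therefore shows that
$$g=(2\pi)^{-d}c_{d,n'}\operatorname{Re}\int_{\mathcal L}\hat f(\omega)e^{i\omega^\top\beta}\|\omega\|^{d-n'}d\omega$$
is unbiased for $f(\beta)$.

Let $s_1\ge\dots\ge s_{n'}$ be the cosines of the principal angles between $\mathcal L$ and $W$. Integrating in the principal coordinates of $\mathcal L$ gives
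$$|g|\lesssim\lambda^{d-q'}(s_{n'}+\lambda)^{-(d-n')}\prod_{i=1}^{n'}(s_i+\lambda)^{-1}.$$

The $s_i^2$ are the eigenvalues of a matrix Beta variable. By [Muirhead (1982), Theorem 3.3.4], the joint density of the $s_i$ is proportional to
$$\prod_is_i^{q'-n'}(1-s_i^2)^{(d-q'-n'-1)/2}\prod_{i<j}(s_i^2-s_j^2)\ \le\ \prod_is_i^{\,q'-n'+2(n'-i)} .$$
For $i<n'$, the exponent of $s_i$ is at least $2$, which absorbs the factor $(s_i+\lambda)^{-2}$. Hence
$$\mathbb E[g^2\mid\beta]\lesssim\lambda^{2(d-q')}\int_0^1\frac{s^{q'-n'}\,ds}{(s+\lambda)^{2(d-n'+1)}}\lesssim\lambda^{-(q'-n'+1)}\le\lambda^{-D}.\qquad\square$$

**Proof of Lemma 3.3.**

*Step 1: construction.* By Proposition 2.1, there is a vector $\xi\perp U$ of the form (2.1) such that $a=U'^\top\xi$ satisfies
$$\varepsilon/\sqrt d\le\|a\|\le\varepsilon\sqrt{r+1}.$$
The same proposition, applied to $U'$, gives an $r$-sparse vector $\xi'$ with $U'^\top\xi'=a/\|a\|$ and $\|\xi'\|\le\sqrt{dr}$. Let $F$ be the union of the supports of $\xi$ and $\xi'$, so that $|F|\le2r+1$. With $S$ ranging over sets of size $k$, define
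$$\mathcal W_0=\{U'+\mathbb R^S:\ S\cap F=\emptyset\},\qquad \mathcal W_1=\{U+\mathbb R^S,\ U'+\mathbb R^S:\ S\cap F\ne\emptyset\}.$$

Let $\lambda_i=2^{-i}$, and let $m\ge1$ be the smallest index with $\lambda_m\le\varepsilon$. Put $A_0=B_0=1$. For $i\ge1$, put
$$A_i(\beta)=1-\prod_{W\in\mathcal W_0}\big(1-e^{-\operatorname{dist}(\beta,W)^2/\lambda_i^2}\big),$$
and define $B_i$ in the same way from $\mathcal W_1$. Finally, set
$$\varphi(x)=xe^{-x^2/K^2},\qquad H=e^{-\|\beta\|^2/M_0^2}\varphi(\xi'^\top\beta),\qquad E=\|a\|\,\varphi\big(\xi^\top\beta/\|a\|\big).$$

In case (b), take $G=HEA_m$. In case (a), take
$$G=H\Big[(\xi^\top\beta)\sum_{i=0}^{m-1}A_i(B_i-B_{i+1})+EA_mB_m\Big].$$

*Step 2: separation when $V=U$ and $V'=U'$.* Call a task *clean* if it is not an outlier and $\gamma$ vanishes on $F$. A task fails to be clean with probability at most $\pi_0=(2r+1)p+\varrho$, and $K^2\pi_0$ is as small as we wish.

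- A task that is not clean has $|G|\le K^2\|a\|$. This is immediate in case (b). In case (a), $\beta$ lies in a member of $\mathcal W_1$, so all $B_i$ equal $1$ and the sum vanishes.
- A clean task from $P$ has $\xi^\top\beta=0$, so $G=0$.
- A clean task from $P'$ has all $A_i$ equal to $1$. With $t=a^\top v/\|a\|\in[-K,K]$, it has $\xi'^\top\beta=t$ and $\xi^\top\beta=\|a\|t$. In case (a) the sum telescopes, and the bracket equals $\|a\|\big(t(1-B_m)+\varphi(t)B_m\big)$. In both cases, $G\ge e^{-2-\|\beta\|^2/M_0^2}\|a\|t^2$.

For inlier tasks, $\mathbb Et^2\ge1$. Together with (1.3), this gives
$$\mathbb E_{P'}G\ge\|a\|\Big(e^{-3}\big(\tfrac12-K^2\pi_0\big)-K^2\pi_0\Big)\ge\frac{\|a\|}{50},\qquad \mathbb E_PG\le\frac{\|a\|}{100}.$$

*Step 3: decomposition into bumps.* Expand the products defining $A_i$ and $B_i$. The part of $G$ with index $i$ becomes a sum of $O(1)$ terms
$$\pm(\xi^\top\beta)(\xi'^\top\beta)e^{-\beta^\top Q\beta}.$$
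For $i=0$ we have $Q\asymp I$, and we take $W=U'$.

For $i\ge1$, let $\mathcal S$ be the family of supports occurring in the term. Let $S_*$ be their intersection, and put $W=U'+\mathbb R^{S_*}$. One of the supports avoids $F$, so $S_*\cap F=\emptyset$. In case (a), another support meets $F$, so $|S_*|\le k-1$. Thus $\dim W\le q$ in both cases.

We now check that $Q\asymp I+\lambda_i^{-2}P_W^\perp$, using three facts.

1. By (1.2), the distances from $\beta$ to $U+\mathbb R^S$ and to $U'+\mathbb R^S$ differ by at most $2\varepsilon\|\beta\|\le4\lambda_i\|\beta\|$.

2. The number $\varsigma=\max_{S\in\mathcal S}\operatorname{dist}(\beta,U'+\mathbb R^S)$ is comparable to $\operatorname{dist}(\beta,W)$. Clearly $\varsigma\le\operatorname{dist}(\beta,W)$. Conversely, choose $g_S\in\mathbb R^S$ with $\|P_{U'}^\perp(\beta-g_S)\|\le\varsigma$. By (1.2), any two of these vectors are within $4\varsigma$ of each other. Every entry of $g_S$ outside $S_*$ is therefore at most $4\varsigma$ in absolute value. Hence $\operatorname{dist}(\beta,W)\le(1+4\sqrt k)\varsigma$.

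3. The form $\xi^\top\beta$ vanishes on $U+\mathbb R^{S_*}$. By the first fact, $|\xi^\top\beta|\lesssim\operatorname{dist}(\beta,W)+\lambda_i\|\beta\|$.

The first two facts, together with the factor $e^{-\|\beta\|^2/M_0^2}$, give the claimed form of $Q$. The third shows that the Gaussian factor of $E$ preserves this form when $i=m$. It also shows that $\|Q^{-1/2}\xi\|\lesssim\lambda_i$. Each term is therefore $\lambda_i$ times a bump of scale $\lambda_i$.

*Step 4: $G$ is $O(1)$-Lipschitz.* A bump of scale $\lambda$ is bounded by $O(1)$ and has gradient $\lesssim1/\lambda$. This settles case (b), and the terms $i\in\{0,m\}$ in case (a).

For $1\le i<m$, apply Step 3 to $H_i=H\,(\xi^\top\beta)A_i$, ignoring the bound on the dimension. We obtain $|H_i|\lesssim\lambda_i$ and $\|\nabla H_i\|\lesssim1$.

Let $t$ be the distance from $\beta$ to the union of the members of $\mathcal W_1$. The factor corresponding to the nearest member gives $|1-B_i|+\lambda_i\|\nabla B_i\|\lesssim t/\lambda_i$. Gaussian decay gives $B_i+\lambda_i\|\nabla B_i\|\lesssim\lambda_i/t$. Hence
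$$\big\|\nabla\big(H_i(B_i-B_{i+1})\big)\big\|\lesssim\min\{t/\lambda_i,\ \lambda_i/t\}.$$
The sum of these bounds over dyadic scales is $O(1)$.

*Step 5: nearby subspaces.* If $\sin\theta(V,U)\le c_0\varepsilon$, then $U$ has an orthonormal basis $\bar U$ with $\|V-\bar U\|_{\rm op}\le\sqrt2\,c_0\varepsilon$. Replace $Vv$ by $\bar Uv$ in the inlier tasks. This turns a law of $\mathcal P_\varrho(V)$ into a law of $\mathcal P_\varrho(U)$.

By Step 4, the replacement changes $\mathbb EG$ by $O(c_0\varepsilon)$. The same holds for $V'$ and $U'$. For small $c_0$, each change is at most $\|a\|/400$. A gap of at least $\|a\|/200\gtrsim\varepsilon$ remains. □
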